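\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CKA}{\mathrm{CKA}}
\newcommand{\HSIC}{\mathrm{HSIC}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Gaussian RBF Centered Kernel Alignment over All Bandwidths,
and the Price of Bandwidth Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that any $N$ data examples have only $O(\log N)$ Gaussian RBF bandwidths that Centered Kernel Alignment (CKA) can tell apart at a fixed accuracy, whatever their dimension or eccentricity. We also determine the price of bandwidth selection in kernel independence testing, with no assumptions on the distribution. If $n_*$ is the signal-to-noise sample size of HSIC at the best bandwidths, then one tuning-free test succeeds with $O(n_*\log\log n_*)$ examples, and no test can guarantee a smaller order.
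\end{abstract}

\section{Introduction}

Centered Kernel Alignment (CKA)~\cite{Cortes} is a standard tool for comparing feature representations~\cite{Kornblith}. Its unnormalized form, the Hilbert-Schmidt Independence Criterion (HSIC)~\cite{Gretton}, is a standard statistic for testing independence. With a Gaussian RBF kernel, both depend on a bandwidth, which is usually set to a multiple of the median distance between examples.

Alvarez~\cite{Alvarez} proved that Gaussian CKA tends to linear CKA as the bandwidth grows, and proposed the eccentricity of a representation (its diameter divided by its median distance) as an upper limit for the bandwidth search. Related limits for kernel PCA appear in~\cite{Alvarez2}. These results describe one end of the bandwidth axis. They leave open how much can happen along the rest of it, and how much is lost by not knowing the right bandwidth.

The second question has been studied over smoothness classes. Li and Yuan~\cite{LiYuan} maximize a studentized Gaussian kernel statistic over a prescribed range, and obtain asymptotic minimax rates up to an iterated logarithm for Sobolev densities in fixed dimension. Albert et al.~\cite{Albert} prove an oracle inequality for a weighted countable collection of bandwidths. They assume bounded densities, and their constants depend on the dimension. Further methods combine a prescribed grid or weighted family of kernels~\cite{Schrab,SchrabInc,Biggs}, or a grid of bandwidths and regularization parameters~\cite{Hagrass}. Iterated logarithms in adaptive testing go back to~\cite{Spokoiny}. We know of no earlier guarantee that competes with every bandwidth, at that bandwidth's own noise level, for every distribution.

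We answer both questions up to universal constants. Theorem~\ref{thm:path} shows that the normalized centered Gram matrix, as a function of bandwidth, has quadratic variation $O(\log N)$. It follows that $O(\log N)$ bandwidths represent all others, and that the best Gaussian kernel comes within a factor $O(\sqrt{\log N})$ of the alignment of any radial kernel that is valid in all dimensions. We also show that Gaussian CKA can be approximated at all bandwidths from nearly linearly many distances. Theorem~\ref{thm:test} shows that not knowing the bandwidths multiplies the sample size $n_*$ by exactly the order $\log\log n_*$ in the worst case. It requires no density, smoothness, moment or dimension condition.

The difficulty is mean-centering. Gaussian Gram matrix entries are monotone in the bandwidth, but centering destroys this property and can cancel almost all of the matrix. Our main tool is a dimension-free maximal inequality that is unaffected by this cancellation (Lemma~\ref{lem:max}).

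\section{Background and notation}

The letter $C$ denotes universal constants that may change from line to line. Logarithms are natural.

\subsection{Feature representations and kernels}

Representations $X=(x_i)$ and $Y=(y_i)$ assign feature vectors to the same $N\ge2$ examples. Features lie in separable Hilbert spaces of any dimension. We index Gaussian kernels by $t=1/(2\sigma^2)$, where $\sigma$ is the bandwidth:
\[
k_t(x,z)=e^{-t|x-z|^2},\qquad K_t=\big(k_t(x_i,x_j)\big)_{i,j}.
\]
We write $l_t$ and $L_t$ for the same objects on $Y$. Since $t$ ranges over all of $(0,\infty)$, rescaling by the median distance has no effect on our statements.

\subsection{Mean-centering, HSIC and CKA}

Let $\overline K=HKH$, where $H=I-\frac1N\one\one^T$. Then
\[
\CKA(K,L)=\frac{\tr(\overline K\,\overline L)}{\|\overline K\|_F\,\|\overline L\|_F}.
\]
Whenever we use this quantity, $\overline K$ and $\overline L$ are assumed positive semidefinite (p.s.d.) and nonzero, so its value lies in $[0,1]$. In particular, constant representations are excluded from statements about CKA.

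We also use population notation. Unless stated otherwise, $\E$ and $\|\cdot\|$ denote the mean and the $L^2$ norm of a function whose arguments are independent examples. The centered kernel is
\[
\bar k(x,z)=k(x,z)-\E k(x,\cdot)-\E k(\cdot,z)+\E k .
\]
For a joint distribution of the two feature vectors, $\HSIC(k,l)=\E[\bar k\,\bar l]$, and population CKA is $\E[\bar k\,\bar l]/(\|\bar k\|\|\bar l\|)$. The uniform distribution on $N$ examples gives back the matrix definition.

\subsection{Four-point differences}

Define
\[
\square k(x,x';z,z')=k(x,z)-k(x',z)-k(x,z')+k(x',z').
\]
If $\phi$ is a feature map of $k$, this equals $\langle\phi(x)-\phi(x'),\phi(z)-\phi(z')\rangle$. We have $\square k=\square\bar k$, and centered terms involving different pairs of examples are orthogonal. Therefore
\begin{equation}
\E[\square k\;\square l]=4\,\E[\bar k\,\bar l],\qquad \|\square k\|=2\|\bar k\|.
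\label{eq:four}
\end{equation}
We will also use the following inequality. If $\xi,\eta$ are independent bounded random vectors in a Hilbert space, with independent copies $\xi',\eta'$, then Cauchy-Schwarz gives
\begin{equation}
\E\langle\xi,\eta\rangle^2=\big\langle\E[\xi\otimes\xi],\E[\eta\otimes\eta]\big\rangle
\le\|\langle\xi,\xi'\rangle\|\;\|\langle\eta,\eta'\rangle\|.
\label{eq:cs}
\end{equation}

\subsection{The oracle sample size}

For a joint distribution $P$, let
\begin{equation}
n_P(s,t)=\frac{\|\bar k_s\|\,\|\bar l_t\|+\|\bar k_s\bar l_t\|}{\HSIC(k_s,l_t)},
\qquad n_*(P)=\inf_{s,t>0}n_P(s,t)\ \ge 1,
\label{eq:oracle}
\end{equation}
with $n_P(s,t)=\infty$ if the denominator vanishes. Up to universal factors, $n_P(s,t)$ is the sample size at which the mean of the unbiased HSIC estimator used below overtakes its standard deviations under independence and under $P$ (Appendix~\ref{app:oracle}). Thus $n_*(P)$ is the signal-to-noise sample size of an oracle that chooses both bandwidths knowing $P$. If $Y$ is a fair binary label, as in two-sample testing, then $n_*(P)$ is $2$ divided by the supremum of population Gaussian CKA.

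\section{Variation bound and derivation of a tuning-free test}

We bound the variation of Gaussian CKA in Section~\ref{sec:path}. The same two lemmas yield the testing result in Section~\ref{sec:test}.

\subsection{Variation of Gaussian CKA over all bandwidths}
\label{sec:path}

\begin{theorem}
\label{thm:path}
For every representation of $N$ examples and all $0<t_0<t_1<\dots<t_J$,
\[
\sum_{j=1}^J\big(1-\CKA(K_{t_{j-1}},K_{t_j})\big)\le C\log N .
\]
The order $\log N$ is attained by representations on the real line.
\end{theorem}

The proof has two parts. Lemma~\ref{lem:max} shows that the centered kernel at one bandwidth controls the suitably scaled four-point differences at all larger bandwidths. Lemma~\ref{lem:cells} uses the resulting maximal function to cut the bandwidth axis into logarithmically many intervals. Sharpness is shown in Section~\ref{sec:tree}.

\begin{lemma}
\label{lem:max}
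Fix any distribution $\mu$ of feature vectors and any $t>0$. Let $k=k_t/\E k_t$ and $\gamma=\|\bar k\|$. Then, with $k^p$ denoting the pointwise power,
\[
\|k\|\le1+\gamma,\qquad \Big\|\max_{0\le p\le1}|\square k^p|\Big\|\le C\gamma .
\]
\end{lemma}

\begin{proof}
Each $k^p$ is bounded, positive and p.s.d. Let $r(x)=\E k(x,\cdot)$ and $F(x,z)=k(x,z)-r(x)r(z)$. The mean feature vector of $k$ has length $1$, and $F$ is the kernel of the features projected orthogonally to it. So $F$ is p.s.d. Now $\bar k=F+(r-1)\otimes(r-1)$, and p.s.d.\ kernels have nonnegative inner product in $L^2$. Hence
\begin{equation}
\|F\|\le\gamma,\qquad \E(r-1)^2\le\gamma .
\label{eq:schur}
\end{equation}
It follows that $\|k\|^2=1+2\E(r-1)^2+\gamma^2\le(1+\gamma)^2$.

Write $\Psi=\max_p|\square k^p|$. Since $k^p\le1+k$, we have $\|\Psi\|\le4(2+\gamma)$. We may therefore assume $\gamma\le1$. Let $G=\{r\ge1/2\}$. Then $\mu(G)>0$ because $\E r=1$, and $\mu(G^c)\le4\gamma$ by Eq.~\ref{eq:schur}. The inequality $|a^p-1|\le|a-1|$ gives
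\begin{equation}
|v^p-u^p|\le\max(1,1/u)\,|v-u|\qquad(u,v>0,\ 0\le p\le1).
\label{eq:power}
\end{equation}
In particular, for $x,z\in G$,
\begin{equation}
|k^p(x,z)-r(x)^pr(z)^p|\le4|F(x,z)|,\qquad |r(x)^p-r(z)^p|\le2|r(x)-r(z)|.
\label{eq:core}
\end{equation}
We split the quadruples $(x,x';z,z')$ into three cases.

\emph{Case 1: all four points lie in $G$.} By Eq.~\ref{eq:core},
\[
\Psi\le4|r(x)-r(x')|\,|r(z)-r(z')|+4\textstyle\sum|F|,
\]
where the sum is over the four pairs that occur in $\square$. Eq.~\ref{eq:schur} gives
\begin{equation}
\|\Psi\,\one_{G^4}\|\le24\gamma .
\label{eq:case1}
\end{equation}

\emph{Case 2: both $\{x,x'\}$ and $\{z,z'\}$ meet $G^c$.} This event has probability at most $(8\gamma)^2$. Also,
\[
\E\big[r(x)^2\,\one\{x\notin G\text{ or }x'\notin G\}\big]\le\big(\tfrac14+\E r^2\big)\mu(G^c)\le9\gamma .
\]
Since $k^p\le1+r\otimes r+|F|$, the norm of $\Psi$ on this event is at most $4(8+9+1)\gamma$.

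\emph{Case 3: exactly one of the two pairs meets $G^c$.} By symmetry, it is enough to treat the event $x\notin G$, $z,z'\in G$. Put
\[
D(x)=\one_G(z)\one_G(z')\max_p|k^p(x,z)-k^p(x,z')|,
\]
so that $\Psi\le D(x)+D(x')$ on this event. If $x'\in G$, Eq.~\ref{eq:core} gives
\[
D(x')\le2\big(1+r(x')\big)|r(z)-r(z')|+4|F(x',z)|+4|F(x',z')| .
\]
The right side has norm at most $C\sqrt\gamma$. Multiplying by the independent indicator of $x\notin G$ reduces this to $C\gamma$. It remains to prove that
\begin{equation}
\|\one_{G^c}(x)D(x)\|\le C\gamma ,
\label{eq:goal}
\end{equation}
which also covers $D(x')$ when $x'\notin G$.

We replace the maximum over $p$ by one exponent that depends only on $x$. Let $u=u(x)>0$ be the smallest median of $k(x,z)$ given $z\in G$. Let $\vartheta=\vartheta(x)$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $u^\vartheta\ge\frac14$. We claim that
\begin{equation}
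|v^p-u^p|\le4|v^\vartheta-u^\vartheta|+(v-1)_+\qquad(v>0,\ 0\le p\le1).
\label{eq:onescale}
\end{equation}
For $p\le\vartheta$, apply Eq.~\ref{eq:power} to $u^\vartheta,v^\vartheta$ with exponent $p/\vartheta$. For $p>\vartheta$, maximality of $\vartheta$ gives $u^\vartheta<\frac12$. If $v^\vartheta\le\frac34$, use the fact that every power with exponent at least $1$ is $4$-Lipschitz on $[0,\frac34]$. If $v^\vartheta>\frac34$, the left side of Eq.~\ref{eq:onescale} is at most $\max(1,v)$, and the right side is at least that large. This proves the claim.

Apply Eq.~\ref{eq:onescale} with $v=k(x,z)$ and with $v=k(x,z')$. For $x\notin G$ we have $(k(x,z)-1)_+\le|F(x,z)|+|r(z)-1|$, and the norm of this on $\{x\notin G\}$ is at most $3\gamma$. Next, a median is within one standard deviation of the mean. So a random variable $V$ with median $U$ and independent copy $V'$ satisfies $\E(V-U)^2\le\E(V-V')^2$. We use this for $V=k^\vartheta(x,z)$, given $x$ and $z\in G$. With $p_j=2^{-j}$ and $A_j=\{x\notin G:\vartheta(x)=p_j\}$, we obtain
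\[
\|\one_{G^c}(x)D(x)\|\le6\gamma+8\Big(\sum_{j\ge0}I_j\Big)^{1/2},\qquad
I_j=\E\Big[\one_{A_j}(x)\one_G(z)\one_G(z')\big(k^{p_j}(x,z)-k^{p_j}(x,z')\big)^2\Big].
\]
Let $\phi$ be a feature map of $k^{p_j}$. Then $I_j=\E\langle\xi,\eta\rangle^2$ for
\[
\xi=\one_{A_j}(x)\phi(x),\qquad \eta=\one_G(z)\one_G(z')\big(\phi(z)-\phi(z')\big).
\]
Eq.~\ref{eq:case1} gives $\|\langle\eta,\eta'\rangle\|\le24\gamma$. On $G^c\times G^c$ we have $k^p\le1+p(k-1)\le1+p|F|$, so $\|\langle\xi,\xi'\rangle\|\le\mu(A_j)+p_j\gamma$. By Eq.~\ref{eq:cs},
\[
\sum_jI_j\le24\gamma\,\big(\mu(G^c)+2\gamma\big)\le144\gamma^2 .
\]
This proves Eq.~\ref{eq:goal}.
\end{proof}

The next lemma involves no geometry. Consider a list of $M$ quadruples $q=(d_1,d_2,d_3,d_4)$ of real numbers. In our applications, these are the four squared distances in $\square k_t$. For functions on the list, $\|\cdot\|$ is the root mean square. Let $\kappa(t)$ be the mean of $e^{-td}$ over all $4M$ entries, and define
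\begin{equation}
\begin{aligned}
Q_t(q)&=e^{-td_1}-e^{-td_2}-e^{-td_3}+e^{-td_4},\\
\nu(t)&=\Big(\sqrt{\kappa(2t)}-\kappa(t)\Big)+\Big\|\max_{0\le p\le1}\kappa(t)^{1-p}\,|Q_{pt}|\Big\| .
\end{aligned}
\label{eq:nu}
\end{equation}
Both terms of $\nu(t)$ are nonnegative, and $\nu(t)\ge\|Q_t\|$. For a function $f$ on an interval $I$, let $\BV_I(f)$ be $\sup_I|f|$ plus the total variation of $f$ on $I$.

\begin{lemma}
\label{lem:cells}
If the entries of the list are not all equal, then $(0,\infty)$ can be partitioned into at most $C\log(2M)$ intervals with the following property. On each interval $I$ there is a function $\lambda$ with $0<\lambda(t)\le C\nu(t)$ such that the envelope
\[
w(q)=\BV_I\big(t\mapsto Q_t(q)/\lambda(t)\big)
\]
satisfies $\|w\|\le1$.
\end{lemma}

\begin{proof}
It is enough to obtain $\|w\|\le C$ and then rescale $\lambda$. Adding a constant $a$ to all entries multiplies both $Q_t$ and $\nu(t)$ by $e^{-at}$. We may therefore shift the entries differently on each interval.

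Let $\Delta>0$ be the largest entry minus the smallest. The largest of the numbers $e^{-td}$ is at least $\sqrt{\kappa(2t)}$, and the smallest is $e^{-t\Delta}$ times the largest. Their variance $\kappa(2t)-\kappa(t)^2$ is thus at least $\kappa(2t)(1-e^{-t\Delta})^2/(8M)$. Dividing by $\sqrt{\kappa(2t)}+\kappa(t)$ gives
\begin{equation}
\nu(t)\ge\frac{\kappa(t)\min(1,t\Delta)^2}{64M}.
\label{eq:floor}
\end{equation}
Since $\log\kappa$ is convex, the ratio $\kappa(2t)/\kappa(t)^2$ is nondecreasing. Set
\[
\tau_0=\frac1{M\Delta},\qquad \tau_1=\sup\{t:\kappa(2t)\le4\kappa(t)^2\}\in(0,\infty].
\]

\emph{Large bandwidths: $t\le\tau_0$.} This range is a single interval. Shift the entries into $[0,\Delta]$, so that $1/e\le\kappa(t)\le1$. Taylor's formula gives $Q_t=tA+t^2R_t$, where $A=-d_1+d_2+d_3-d_4$ and $|\partial_tR_t|\le\Delta^3$. Hence $R_t(q)$ has total variation at most $\beta=\Delta^2/M$ on $[0,\tau_0]$. Put
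\[
a=\|A\|,\qquad b=\|R_0\|+\beta,\qquad \lambda(t)=at+bt^2 .
\]
By Eqs.~\ref{eq:nu} and~\ref{eq:floor}, each of $\|Q_t\|$, $\|Q_{t/2}\|$ and $\beta t^2$ is at most $C\nu(t)$. The function $Q_t-2Q_{t/2}$ differs from $t^2R_0/2$ by at most $2\beta t^2$. So $bt^2\le C\nu(t)$, and then $at\le\|Q_t\|+bt^2\le C\nu(t)$. Finally,
\[
\frac{Q_t}{\lambda(t)}=\frac{A}{a+bt}+R_t\,\frac{t}{a+bt}.
\]
Both scalar factors are monotone, so $w\le2|A|/a+2(|R_0|+2\beta)/b$, where the first term is omitted if $a=0$. Thus $\|w\|\le6$.

\emph{Intermediate bandwidths: $\tau_0<t\le\tau_1$.} We choose a shift for which $\frac14\le\kappa(t)\le1$ for all $t\le\tau_1$. If $\tau_1<\infty$, arrange that $\kappa(\tau_1)=1$. Then $\kappa(0)=1$ and $\kappa(2\tau_1)=4$, and convexity of $\log\kappa$ gives both bounds. If $\tau_1=\infty$, make the smallest entry $0$. Then $\kappa$ decreases to a limit $\kappa_\infty>0$ with $\kappa_\infty\le4\kappa_\infty^2$, which again gives the bounds.

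Let $W(t)=\|\max_{s\le t}|Q_s|\|+M^{-3}$. This function is nondecreasing, and $W(t)\le C\nu(t)$ by Eqs.~\ref{eq:nu} and~\ref{eq:floor}. Since $e^{-sd}\le1+e^{-td}$ for $s\le t$, we also have $W(t)\le5+4\sqrt{\kappa(2t)}\le13$. Cut the range into at most $C\log(2M)$ intervals on which $W$ varies by a factor of at most $2$. On such an interval $I$, take the constant $\lambda=\sup_IW$.

The derivative of $t\mapsto Q_t(q)$ is a combination of at most four real exponentials. By Rolle's theorem, it vanishes identically or has at most three zeros. So $Q_t(q)$ has at most four monotone pieces, and $\BV_I(Q_\cdot(q))\le9\sup_I|Q_t(q)|$. Hence $\|w\|\le9$.

\emph{Small bandwidths: $t>\max(\tau_0,\tau_1)$.} Here $\nu(t)\ge\frac12\sqrt{\kappa(2t)}$. Make the smallest entry $0$, so that $\kappa(2t)$ decreases within $[1/(4M),1]$. Cut the range into at most $C\log(2M)$ intervals on which $\kappa(2t)$ varies by a factor of at most $2$. On an interval with left endpoint $u$, take $\lambda=\sqrt{\kappa(2u)}$. Each exponential is monotone, so $w\le2\sum_ie^{-ud_i}/\lambda$ and $\|w\|\le8$.
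\end{proof}

\begin{proof}[Proof of the bound in Theorem~\ref{thm:path}]
Use the list of all $M=N^4$ quadruples of examples, so that $Q_t=\square k_t$ and $\kappa(t)=\E k_t$. By Eq.~\ref{eq:four}, $\CKA(K_s,K_t)$ is the cosine of the angle between $Q_s$ and $Q_t$. With $k=k_t/\kappa(t)$, Lemma~\ref{lem:max} gives
\[
\nu(t)=\kappa(t)\Big(\|k\|-1+\big\|\max_p|\square k^p|\big\|\Big)\le C\|\bar k_t\|\le C\|Q_t\|.
\]
So on each interval of Lemma~\ref{lem:cells}, the vectors $f_t=Q_t/\lambda(t)$ satisfy $\|f_t\|\ge1/C$. If $t_{j-1}$ and $t_j$ lie in the same interval, then
\[
1-\CKA(K_{t_{j-1}},K_{t_j})\le\frac{\|f_{t_j}-f_{t_{j-1}}\|^2}{2\|f_{t_j}\|\|f_{t_{j-1}}\|}\le C\|f_{t_j}-f_{t_{j-1}}\|^2 .
\]
For each $q$, the squared increments of $f_t(q)$ within the interval sum to at most $w(q)^2$. Each interval therefore contributes at most $C$. At most $C\log N$ steps pass from one interval to another, and each contributes at most $1$.
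\end{proof}

Write $U_t=\overline K_t/\|\overline K_t\|_F$.

\begin{corollary}
\label{cor:net}
For $0<\epsilon\le1$, there is a set of at most $C\epsilon^{-2}\log N$ parameters, depending on $X$, such that every $t>0$ has a member $t'$ with $\|U_t-U_{t'}\|_F\le\epsilon$. In particular, $|\CKA(K_t,L)-\CKA(K_{t'},L)|\le\epsilon$ for every $L$.
\end{corollary}

\begin{proof}
We have $\|U_s-U_t\|_F^2=2(1-\CKA(K_s,K_t))$. Sorting an $\epsilon$-separated family by $t$ and applying Theorem~\ref{thm:path} bounds its size. A maximal such family is the required set.
\end{proof}

Next, consider kernels $f(|x-z|^2)$ with
\begin{equation}
f(r)=a-br+\int_{(0,\infty)}(e^{-tr}-1)\,d\chi(t),
\label{eq:radial}
\end{equation}
where $b\ge0$ and $\chi$ is a positive measure with $\int\min(1,t)\,d\chi<\infty$. By Schoenberg's theorem~\cite{Schoenberg}, these are the continuous radial kernels whose centered Gram matrices are p.s.d.\ in every dimension. They include the Laplace, Mat\'ern and rational quadratic kernels, and the kernel $-|x-z|$ of distance correlation.

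\begin{corollary}
\label{cor:radial}
If $K$ is the Gram matrix of $X$ for a kernel as in Eq.~\ref{eq:radial}, then for every $L$,
\[
\CKA(K,L)\le C\sqrt{\log N}\;\sup_{t>0}\CKA(K_t,L).
\]
\end{corollary}

\begin{proof}
Since $-r$ is the limit of $(e^{-tr}-1)/t$ as $t\to0$, we may assume $b=0$. Then $\overline K=\int\overline K_t\,d\chi(t)$. Corollary~\ref{cor:net} with $\epsilon=\frac12$ partitions $(0,\infty)$ into $J\le C\log N$ Borel sets, within each of which $\tr(U_sU_t)\ge\frac12$. Let $a_j$ be the integral of $\|\overline K_t\|_F$ over the $j$-th set. All the inner products $\tr(U_sU_t)$ are nonnegative, so
\[
\|\overline K\|_F^2\ge\frac12\sum_ja_j^2\ge\frac1{2J}\Big(\sum_ja_j\Big)^2 .
\]
On the other hand, $\tr(\overline K\,\overline L)\le\|\overline L\|_F\sup_t\CKA(K_t,L)\sum_ja_j$.
\end{proof}

The factor $\sqrt{\log N}$ is optimal (Section~\ref{sec:tree}). The next consequence is proved in Appendix~\ref{app:fast}. Fast approximation of non-centered alignment at a fixed bandwidth appears in~\cite{Backurs}.

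\begin{corollary}
\label{cor:fast}
For $0<\epsilon\le1$, there is a randomized procedure that evaluates $O(N\epsilon^{-2}\log^3(N/\epsilon))$ distances in $X$ and $Y$. With probability at least $0.9$, it returns estimates of $\CKA(K_s,L_t)$ that are accurate to within $\epsilon$ for all $s,t>0$ simultaneously.
\end{corollary}

\subsection{The price of bandwidth selection}
\label{sec:test}

We now assume that the $N$ examples $(x_i,y_i)$ are drawn independently from an unknown joint distribution $P$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $P$ is a product distribution.

\begin{theorem}
\label{thm:test}
There are universal constants $C$ and $n_0$ such that the following hold for all $0<\alpha\le\frac18$ and $N\ge3$.
\begin{enumerate}
\item[(a)] The test defined below has level $\alpha$. For every distribution $P$ on a product of two separable Hilbert spaces, it rejects with probability at least $1-\alpha$ provided that
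\[
N\ge C\,n_*(P)\,\log\frac{\log N}{\alpha}.
\]
\item[(b)] Let $n\ge n_0$, and suppose that
\[
N\le\frac{n}{60}\,\log\frac{\log n}{\alpha}.
\]
Then every level-$\alpha$ test rejects with probability at most $\frac12$ under some distribution $P$ on $\mathbb R\times\{-1,1\}$ with $n_*(P)\le n$.
\end{enumerate}
\end{theorem}

Together, the two parts show that the sample complexity of testing against $\{P:n_*(P)\le n\}$ is $\Theta(n\log(\alpha^{-1}\log n))$. We prove (a) here and (b) in Section~\ref{sec:lower}.

\paragraph*{\em The test}
Let $B=\lceil\log(\alpha^{-1}\log N)\rceil$ and $m=\lfloor N/(2B)\rfloor$. If $m<2$, do not reject. Otherwise form $B$ disjoint blocks, each consisting of $m$ pairs of examples $(x_i,y_i),(x_i',y_i')$.

Within a block, the $M=m(m-1)$ quadruples $(x_i,x_i';x_j,x_j')$ with $i\ne j$ define $Q^X_s$ and $\nu^X(s)$ by Eq.~\ref{eq:nu}. Define $Q^Y_t$ and $\nu^Y(t)$ in the same way, and put
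\[
T(s,t)=\frac1M\sum_{i\ne j}Q^X_s(i,j)\,Q^Y_t(i,j),\qquad
Z(s,t)=\frac{T(s,t)}{\nu^X(s)\,\nu^Y(t)},
\]
with $0/0=0$. Thus $T$ is an unbiased estimate of $4\,\HSIC$, and $Z$ is an estimate of CKA with an enlarged denominator. The test statistic is
\[
S=\sup_{s,t>0}\ \operatorname*{median}_{\text{blocks}}\ Z(s,t),
\]
where the median is the $\lceil B/2\rceil$-th largest value.

To calibrate $S$, randomize each block independently. Permute its $m$ pairs $(y_i,y_i')$ uniformly, and swap the two members of each pair with probability $\frac12$. Let $S^*$ be the resulting statistic. Reject if $\Pr(S^*\ge S\mid\text{data})\le\alpha$. These transformations form a finite group that preserves the law of the data under independence, so the test has level $\alpha$.

\paragraph*{\em Note}
Paired HSIC estimators with random swaps are used in~\cite{SchrabInc}. Taking medians over blocks to obtain uniform bounds is the median-of-means method; see~\cite{Lugosi}. The new ingredient is the denominator $\nu$. It is large enough to control all bandwidths at once (Lemma~\ref{lem:null}), yet costs only a constant factor at any given bandwidth (Lemma~\ref{lem:alt}).

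\begin{lemma}
\label{lem:null}
There is a universal $C_0$ such that $\Pr(S^*>C_0/m\mid\text{data})\le\alpha$ for every data set.
\end{lemma}

\begin{proof}
We use a standard chaining bound. Let $\varepsilon_i$ be independent fair signs. Suppose that a set $\mathcal V$ of arrays $(v_{ij})_{i\ne j}$ lies in the Euclidean ball of radius $R$ about $0$, and has an $\eta R$-net of size at most $(C/\eta)^4$ for each $0<\eta\le1$. Then
\begin{equation}
\E\sup_{v\in\mathcal V}\Big|\sum_{i\ne j}v_{ij}\varepsilon_i\varepsilon_j\Big|\le CR .
\label{eq:chain}
\end{equation}
Indeed, by Bonami's inequality such a sum has sub-exponential norm at most $C|v|$, and the entropy integral for sub-exponential increments gives Eq.~\ref{eq:chain}~\cite[Sections 3.2 and 11.1]{LT}.

Fix the data and one block. If either of its lists has all entries equal, then $Z=0$ for every randomization, and we use trivial partitions for this block. Otherwise, take intervals $I$ and $I'$ from Lemma~\ref{lem:cells} for the two lists. Write $f_s=Q^X_s/\lambda^X(s)$ and $g_t=Q^Y_t/\lambda^Y(t)$, with envelopes $w^X$ and $w^Y$.

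Randomization leaves $\nu^Y$ unchanged. It replaces $Q^Y_t(i,j)$ by $\varepsilon_i\varepsilon_jQ^Y_t(\pi i,\pi j)$, where $\pi$ is a uniform permutation. Given $\pi$, set
\[
v_{ij}(s,t)=f_s(i,j)\,g_t(\pi i,\pi j),\qquad R^2=\sum_{i\ne j}w^X(i,j)^2\,w^Y(\pi i,\pi j)^2 .
\]
Then $|v(s,t)|\le R$. For every $t$, the distance between $v(s,t)$ and $v(s',t)$ is at most
\[
d(s,s')=\Big(\sum_{i\ne j}\big(f_s(i,j)-f_{s'}(i,j)\big)^2\,w^Y(\pi i,\pi j)^2\Big)^{1/2}.
\]
Along any increasing sequence in $I$, the squares of consecutive $d$-distances sum to at most $R^2$. Hence $I$ has an $\eta R/2$-net for $d$ of size at most $1+4/\eta^2$. The same argument applies to $t$, so Eq.~\ref{eq:chain} holds for the arrays $v(s,t)$.

Averaging over $\pi$ gives $\E R^2=M\|w^X\|^2\|w^Y\|^2\le M$. Since $\lambda\le C\nu$, the randomized ratio $Z^*$ satisfies
\[
\E\sup_{I\times I'}|Z^*|\le C/\sqrt M\le C/m .
\]
For any $\delta\in(0,1)$ we can thus choose $C_0=C/\delta$ so that this supremum exceeds $C_0/m$ with probability at most $\delta$.

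Now take the common refinement of the partitions of all $B$ blocks. It divides the $(s,t)$ quadrant into at most $(CB\log N)^2$ rectangles, which do not depend on the randomization. If $S^*>C_0/m$, then on some rectangle at least half of the blocks have supremum above $C_0/m$. Blocks are randomized independently, so the probability is at most $(CB\log N)^2\,2^B\delta^{B/2}$. Since $\log N\le e^B$, a small enough universal $\delta$ makes this at most $e^{-B}\le\alpha$.
\end{proof}

\begin{lemma}
\label{lem:alt}
There is a universal $C_1$ such that, for every $P,s,t$ with $m\ge C_1n_P(s,t)$, a block satisfies $Z(s,t)\ge1/(C_1n_P(s,t))$ with probability at least $0.97$.
\end{lemma}

\begin{proof}
Let $V$ and $\theta$ be the numerator and denominator of $n_P(s,t)$ in Eq.~\ref{eq:oracle}. The statistic $T$ is a U-statistic in the $m$ pairs. Its kernel $h=\square\bar k_s\,\square\bar l_t$ is p.s.d., and $\E h=4\theta$.

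Expand $h$ into $16$ products. A product whose factors share both examples has norm $\|\bar k_s\bar l_t\|$. One whose factors share neither has norm $\|\bar k_s\|\|\bar l_t\|$. The others have the form $\bar k_s(x_1,x_2)\,\bar l_t(y_1,y_3)$. In terms of centered feature maps $\phi$ and $\psi$, this is the inner product of the independent vectors $\phi(x_1)\otimes\psi(y_1)$ and $\phi(x_2)\otimes\psi(y_3)$. By Eq.~\ref{eq:cs}, its squared norm is at most $\|\bar k_s\bar l_t\|\|\bar k_s\|\|\bar l_t\|$. Thus $\|h\|\le16V$.

Write $h=\langle\xi,\xi'\rangle$. Eq.~\ref{eq:cs} with $\eta=\E\xi$ gives $\E\langle\xi,\E\xi\rangle^2\le\|h\|\,\E h$. The variance formula for U-statistics now yields
\begin{equation}
\Var\,T=\frac{4(m-2)\Var\langle\xi,\E\xi\rangle+2\Var\,h}{m(m-1)}
\le C\Big(\frac{\theta V}{m}+\frac{V^2}{m^2}\Big).
\label{eq:var}
\end{equation}
For large $C_1$, Chebyshev's inequality gives $T\ge2\theta$ with probability at least $0.99$.

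It remains to bound the denominator. Let $\kappa$ be the function in Eq.~\ref{eq:nu} for the block's $X$ list, and let $\kappa_0=\E k_s=\E\kappa(s)$. The first term of $\nu^X(s)$ is nonnegative. By Jensen's inequality and Lemma~\ref{lem:max}, its mean is at most $\|k_s\|-\kappa_0\le\|\bar k_s\|$. The second term is at most
\[
\max\Big(1,\frac{\kappa(s)}{\kappa_0}\Big)\cdot
\Big(\frac1M\sum_{i\ne j}\max_{0\le p\le1}\big(\kappa_0^{1-p}\,Q^X_{ps}(i,j)\big)^2\Big)^{1/2}.
\]
The first factor has mean at most $2$. Each quadruple consists of four independent examples, so by Lemma~\ref{lem:max} the second factor has mean square at most $C\|\bar k_s\|^2$. Markov's inequality, applied to these three quantities, gives $\nu^X(s)\le C\|\bar k_s\|$ with probability at least $0.99$. The same holds for $Y$. With probability at least $0.97$, therefore, $Z(s,t)\ge\theta/(CV)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}(a)]
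Fix $s,t$ with $n_P(s,t)\le2n_*(P)$. If the constant in (a) is large enough, then $m\ge2$, $m\ge C_1n_P(s,t)$, and $1/(C_1n_P(s,t))>C_0/m$. By Lemma~\ref{lem:alt}, each block has $Z(s,t)>C_0/m$ with probability at least $0.97$. The probability that at least half of the blocks fail is at most $(2\sqrt{0.03})^B\le e^{-B}\le\alpha$. Outside this event $S>C_0/m$, and the test rejects by Lemma~\ref{lem:null}.
\end{proof}

\section{Extremal examples}

Both constructions in this section are one-dimensional.

\subsection{A representation with logarithmically many scales}
\label{sec:tree}

Let $N=2^J$, and take the points $\sum_{j=1}^Jb_jR^{-j}$ with $b\in\{0,1\}^J$. We fix $J$ and let $R\to\infty$. Two points whose digits first differ in position $j$ are at distance $R^{-j}(1+o(1))$.

At $t_j=R^{2j+1}$, the Gram matrix tends to the indicator matrix $\Gamma_j$ of agreement in the first $j$ digits. The matrices $\overline\Gamma_j$ are multiples of nested orthogonal projections of ranks $2^j-1$. Hence
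\begin{equation}
\CKA(\Gamma_i,\Gamma_j)=\sqrt{\frac{2^i-1}{2^j-1}}\le2^{-(j-i)/2}\qquad(1\le i\le j\le J).
\label{eq:tree}
\end{equation}
In the limit, the sum in Theorem~\ref{thm:path} along $t_1,\dots,t_J$ is at least $(1-2^{-1/2})(J-1)$. This completes the proof of that theorem.

For Corollary~\ref{cor:radial}, take $K=L=\sum_jK_{t_j}/\|\overline K_{t_j}\|_F$. Then $\CKA(K,L)=1$ and $\|\overline L\|_F\ge\sqrt J$. Consider any choice $t=t(R)$, and pass to a subsequence along which every $tR^{-2j}$ converges in $[0,\infty]$. If $tR^{-2}\to0$, then $\overline K_t/(tR^{-2})\to\overline\Gamma_1$. Otherwise, at most one of the limits is finite and nonzero, and $\overline K_t$ tends to a nonzero nonnegative combination of at most two of the $\overline\Gamma_j$. In both cases, Eq.~\ref{eq:tree} bounds the limit of $\tr(U_t\overline L)$ by a universal constant. So $\sup_t\CKA(K_t,L)\le C/\sqrt J$ for large $R$.

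\subsection{Dependence hidden at one of many bandwidths}
\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:test}(b)]
Let $h=n/30$ and $J=\lfloor\log_2h\rfloor-1$. Let $x=R^j$ with probability $a_j=2^{-j-1}$ for $1\le j\le J$, and $x=0$ otherwise. Under $P_0$, let $y$ be an independent fair sign. Define $P_j$ by
\[
\frac{dP_j}{dP_0}=1+\frac{y\,\one\{x=R^j\}}{\sqrt{ha_j}} .
\]
This is a probability density, because $ha_j\ge1$.

We first show that $n_*(P_j)\le n$ for large $R$. At $s=R^{1-2j}$, the kernel $k_s$ tends to the indicator $k$ that two points lie in the same class of the partition
\[
\{0,R,\dots,R^{j-1}\},\ \{R^j\},\ \dots,\ \{R^J\}.
\]
For this kernel, $\|\bar k\|\le\E\bar k(x,x)=1-\E k\le2\Pr(x\ge R^j)\le4a_j$. Up to a positive factor that cancels in Eq.~\ref{eq:oracle}, we have $\bar l_t(y,y')=(y-\E y)(y'-\E y)$. Since $|\E y|\le\frac14$, the limiting numerator in Eq.~\ref{eq:oracle} is at most $3\|\bar k\|\le12a_j$. The limiting denominator is the sum, over classes, of the squared covariance of $y$ with the class indicator. The class $\{R^j\}$ alone contributes $(1-a_j)^2a_j/h\ge9a_j/(16h)$. The limiting ratio is therefore less than $22h$, and we can fix $R$ so that $n_*(P_j)\le n$ for all $j$.

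We finish by the usual second-moment method for mixtures~\cite{Ingster}. Let $\Lambda$ be the likelihood ratio of $\frac1J\sum_jP_j^N$ with respect to $P_0^N$. The perturbations have mean zero and disjoint supports, so
\[
\E_0\Lambda^2=1-\frac1J+\frac{(1+1/h)^N}{J}\le1+\frac{e^{N/h}}{J}.
\]
For $n\ge n_0$ we have $J\ge8\sqrt{\log n}$, and the hypothesis on $N$ then gives $e^{N/h}\le J/(8\alpha)$. By Cauchy-Schwarz, the average over $j$ of the power of a level-$\alpha$ test is at most $(\alpha\,\E_0\Lambda^2)^{1/2}\le(\alpha+\frac18)^{1/2}\le\frac12$.
\end{proof}

The median distance in this example is at most $R$, and the bandwidth used for $P_j$ is of order $R^{j-1/2}$. The full price of selection thus arises already among bandwidths above the median distance.

\section{Conclusions}

The number of distinguishable Gaussian bandwidths is bounded in terms of the number of examples alone. Dimension and eccentricity affect where these bandwidths lie, but there are never more than $O(\log N)$ of them at a fixed accuracy.

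In independence testing, searching all pairs of bandwidths costs a factor of order $\log\log n_*$ relative to the oracle's signal-to-noise sample size. The guarantee holds for every distribution, and the factor cannot be reduced even for a scalar feature and a binary label.

\section{Future Work}

We have not optimized the constants or the cost of computing the supremum in the test, and both matter for practical use. Our benchmark is based on variances. For heavy-tailed kernel values, an oracle test may have power before its mean exceeds its standard deviation, and Theorem~\ref{thm:test} makes no claim in that range. It would also be useful to determine the distribution-free price of selecting among all kernels in Eq.~\ref{eq:radial}, or among Gaussian kernels with a separate bandwidth for each coordinate.

\begin{thebibliography}{99}
\bibitem{Cortes} C.~Cortes, M.~Mohri, and A.~Rostamizadeh, ``Algorithms for learning kernels based on centered alignment,'' \emph{JMLR}, vol.~13, 2012.
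\bibitem{Kornblith} S.~Kornblith, M.~Norouzi, H.~Lee, and G.~Hinton, ``Similarity of neural network representations revisited,'' \emph{ICML}, 2019.
\bibitem{Gretton} A.~Gretton, O.~Bousquet, A.~Smola, and B.~Sch\"olkopf, ``Measuring statistical dependence with Hilbert-Schmidt norms,'' \emph{ALT}, 2005.
\bibitem{Alvarez} S.~A.~Alvarez, ``Gaussian RBF centered kernel alignment (CKA) in the large bandwidth limit,'' arXiv:2112.09305, 2021.
\bibitem{Alvarez2} S.~A.~Alvarez, ``Data eccentricity, asymptotics of Gaussian RBF reproducing kernel Hilbert space, and kernel PCA,'' arXiv:2607.21823, 2026.
\bibitem{LiYuan} T.~Li and M.~Yuan, ``On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives,'' \emph{JMLR}, vol.~25, 2024.
\bibitem{Albert} M.~Albert, B.~Laurent, A.~Marrel, and A.~Meynaoui, ``Adaptive test of independence based on HSIC measures,'' \emph{Ann.\ Statist.}, vol.~50, 2022.
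\bibitem{Schrab} A.~Schrab, I.~Kim, M.~Albert, B.~Laurent, B.~Guedj, and A.~Gretton, ``MMD aggregated two-sample test,'' \emph{JMLR}, vol.~24, 2023.
\bibitem{SchrabInc} A.~Schrab, I.~Kim, B.~Guedj, and A.~Gretton, ``Efficient aggregated kernel tests using incomplete U-statistics,'' \emph{NeurIPS}, 2022.
\bibitem{Biggs} F.~Biggs, A.~Schrab, and A.~Gretton, ``MMD-FUSE: Learning and combining kernels for two-sample testing without data splitting,'' \emph{NeurIPS}, 2023.
\bibitem{Hagrass} O.~Hagrass and B.~K.~Sriperumbudur, ``Regularization vs.\ convolution in kernel-based hypothesis testing,'' arXiv:2611.06778, 2026.
\bibitem{Spokoiny} V.~G.~Spokoiny, ``Adaptive hypothesis testing using wavelets,'' \emph{Ann.\ Statist.}, vol.~24, 1996.
\bibitem{Schoenberg} I.~J.~Schoenberg, ``Metric spaces and completely monotone functions,'' \emph{Ann.\ of Math.}, vol.~39, 1938.
\bibitem{Backurs} A.~Backurs, P.~Indyk, C.~Musco, and T.~Wagner, ``Faster kernel matrix algebra via density estimation,'' \emph{ICML}, 2021.
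\bibitem{Lugosi} G.~Lugosi and S.~Mendelson, ``Mean estimation and regression under heavy-tailed distributions: A survey,'' \emph{Found.\ Comput.\ Math.}, vol.~19, 2019.
\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Ingster} Y.~I.~Ingster and I.~A.~Suslina, \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.
\bibitem{Langberg} M.~Langberg and L.~J.~Schulman, ``Universal $\epsilon$-approximators for integrals,'' \emph{SODA}, 2010.
\end{thebibliography}

\appendices

\section{Interpretation of the oracle sample size}
\label{app:oracle}

We use the notation of Lemma~\ref{lem:alt}. Under the product of the marginals of $P$, the kernel $h$ has standard deviation $4\|\bar k_s\|\|\bar l_t\|$, and $\E\xi=0$. By Eq.~\ref{eq:var}, once $m\ge Cn_P(s,t)$, the mean $4\theta$ of $T$ under $P$ exceeds the sum of its standard deviations under the two distributions.

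For the converse, regard $g=\bar k_s\bar l_t$ as a p.s.d.\ kernel on joint examples. Under $P$, condition $h$ on the first example of each pair and then center in both arguments. The result is $\bar g$. These operations are orthogonal projections, so $\Var\,h\ge\|\bar g\|^2$. The first paragraph of the proof of Lemma~\ref{lem:max} applies to any bounded p.s.d.\ kernel with positive mean, and gives
\[
\|\bar g\|\ge\|g\|-\theta\ge\|\bar k_s\bar l_t\|-\|\bar k_s\|\|\bar l_t\| .
\]
Under either distribution, $\Var\,T\ge2\Var(h)/m^2$. The two standard deviations therefore sum to at least $\sqrt2\,V/m$, which exceeds $4\theta$ whenever $m\le n_P(s,t)/3$.

\section{Proof of Corollary~\ref{cor:fast}}
\label{app:fast}

We use sensitivity sampling~\cite{Langberg}, with one sampling distribution for all bandwidths.

\paragraph*{\em Procedure}
Choose an index $c$ uniformly. Let $r^X_i\in\{1,\dots,N\}$ be the rank of $x_i$ in decreasing order of distance from $x_c$, and define $r^Y_i$ likewise. Put $u_i=N/r^X_i+N/r^Y_i$. Then $u_i\ge2$, and the mean $\bar u$ is at most $2(1+\log N)$. Draw $M$ independent quadruples of indices with density
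\[
\omega(i,i';j,j')=\frac{(u_i+u_{i'})(u_j+u_{j'})}{4\bar u^2}
\]
relative to the uniform distribution. For given $s,t$, return the cosine between the vectors $\square k_s/\sqrt\omega$ and $\square l_t/\sqrt\omega$ on these quadruples. This uses $O(N+M)$ distances.

\paragraph*{\em Analysis}
Let $R_i$ be the smallest radius of a closed ball about $x_i$ that contains at least half of the examples. With probability at least $0.99$, at least $N/100$ indices satisfy $R_i\ge R_c$. Assume this holds, and likewise for $Y$.

Fix any $s$, and write $g=1-k_s$ and $\tau=\E g$. At least half of the examples are at distance $R_i$ or more from $x_i$. Hence $\tau\ge(1-e^{-sR_c^2})/200$. Since $\sqrt{2g}$ is the distance in feature space,
\[
g(x_i,x_c)\le2g(x_i,z)+2g(z,x_c).
\]
Average over $i$, and over the examples $z$ in the ball of radius $R_c$ about $x_c$. This gives $\frac1N\sum_ig(x_i,x_c)\le404\tau$. As $g$ increases with distance, $g(x_i,x_c)\le404\,\tau u_i$ for every $i$. Therefore
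\[
(\square k_s)^2\le4\,g(x_i,x_{i'})\,g(x_j,x_{j'})\le C\tau^2\bar u^2\omega .
\]
Also, $\tau=\tr(\overline K_s)/N\le\sqrt N\,\|\bar k_s\|$.

Define $a_s=\square k_s/(\|\square k_s\|\sqrt\omega)$, and define $b_t$ similarly from $l_t$. We have shown that $a_s^2$ and $b_t^2$ are at most $\beta=CN\log^2N$ for all $s,t$. Under the sampling distribution, the products $a_s^2$, $b_t^2$ and $a_sb_t$ have means $1$, $1$ and $\CKA(K_s,L_t)$. Each is bounded by $\beta$ and has variance at most $\beta$. By Bernstein's inequality, its sample mean is within $\epsilon/10$ of its mean except with probability $2\exp(-M\epsilon^2/(C\beta))$.

Take the sets of Corollary~\ref{cor:net} for $X$ and $Y$ with accuracy $\eta=\epsilon/(CN^4)$. Their sizes are polynomial in $N/\epsilon$. With $M=\lceil C\beta\epsilon^{-2}\log(N/\epsilon)\rceil$, the preceding estimates hold on these sets simultaneously with probability at least $0.99$.

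By Eq.~\ref{eq:four}, moving $s$ to its representative changes $\square k_s/\|\square k_s\|$ by at most $\eta$ in root mean square over the $N^4$ quadruples. It thus changes each value of $a_s$ by at most $N^2\bar u\eta$, and the same holds for $b_t$. For a large enough constant in $\eta$, all three sample means are then accurate to within $\epsilon/5$ for every $s,t$. The cosine is consequently accurate to within $\epsilon$. \hfill$\square$

\end{document}
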